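# Haystacks in Few Rounds: Optimal Query, Round and Regret Bounds for Maximizing an Unknown Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amin, Kearns and Syed (2011) showed that the number of queries needed to maximize an unknown member of a class of $N$ functions lies between $\mathrm{HD}/6$ and $\mathrm{HD}\ln N$, where HD is the haystack dimension. We work with a weighted version $H\ge \mathrm{HD}$, which still gives a lower bound, and show that $O(\ln N/\ln(H+1))$ rounds of $H$ parallel queries suffice. When $H$ is polynomial in $N$, this fixes the query complexity up to a constant and attains it in a constant number of rounds. We also determine the trade-off between rounds, queries, dimension and class size. The saving of $\ln H$ survives noise, and yields a bandit algorithm whose worst-case regret is optimal, up to an absolute constant, in the dimension, class size, payoff separation and horizon jointly. For infinite classes, a rank takes the place of the logarithm.

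## 1 Introduction

In a structured *multi-armed bandit* (MAB) problem, the mean payoffs are given by an unknown member of a known class $\mathcal F$ of $N$ functions. How long must a learner search before it plays well? Amin, Kearns and Syed (2011), henceforth AKS, approached this question through a noise-free problem, MAX, in which the learner must query a maximum. They proved that its complexity lies between $\mathrm{HD}/6$ and $\mathrm{HD}\ln N$. If distinct mean payoffs at an action differ by at least $\epsilon$, they deduced a regret bound of
$$O\big(\epsilon^{-2}\,\mathrm{HD}\,\ln N\,(\ln \mathrm{HD}+\ln\ln N)\ln T\big).$$

This result has three costs. The bounds differ by $\ln N$, the algorithm is fully sequential, and noise multiplies in further logarithms. We reduce all three. Let $H$ be the weighted haystack dimension of Section 4, and put
$$\Lambda=\frac{\ln N}{\ln(H+1)}.$$

- **Queries and rounds.** Every algorithm needs $H/2$ queries in expectation, and $O(\Lambda)$ rounds of $\lceil H\rceil$ queries suffice. Our upper bound is worst-case optimal for every number of queries per round (Theorems 1–3).
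- **A fixed number of rounds.** We find how large a class can be and still be guaranteed solvable in $r$ rounds (Theorem 4). For example, $O(H+\sqrt N)$ queries in three rounds always succeed with constant probability.
- **Noise.** We achieve regret
$$O\Big(\frac{H}{\epsilon^2}\Big(\Lambda+\ln\Big(1+\frac{\epsilon^2T}{H}\Big)\Big)\Big)$$
at all horizons, and give classes on which this is unimprovable (Theorems 5 and 6).
- **Infinite classes.** In the MAX bound, $\Lambda$ can be replaced by a rank that is at most both $\Lambda$ and the Littlestone dimension (Theorem 7).

One observation drives all the upper bounds. After fewer than $K$ non-adaptive queries, we can predict every further answer so that a *single* wrong prediction leaves at most a $1/K$ fraction of the original candidates. The cost of finding a wrong prediction or a maximum is $H$, whatever $K$ is.

Our optimality claims concern the worst class with given parameters. For an individual class, the factor $\Lambda$ remains. The regret bounds for an individual class also retain a gap depending on $\epsilon$, the horizon and the smallest suboptimality.

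## 2 Related Work

Dividing $\ln N$ by the logarithm of a dimension goes back to Moshkov (1982) and Hegedüs (1995), who did so for deterministic exact learning. Arunachalam et al. (2021) obtained such a saving for randomized learners.

The closest result is that of Arunachalam, Gilani and Mande (2026, Theorem 1.6). They show that a Boolean class of fractional extended teaching dimension $d$ can be learned with $O(d\ln N/\ln(d+1))$ noise-free membership queries. Our $H$ is the analogue of their parameter for real-valued maximization, and the sequential case of Theorem 1 is the analogue of their bound. The new content here is that the saving is compatible with very few rounds, with noise and with infinite classes, together with the matching lower bounds.

For scenario-based covering problems with a prior, Ghuge, Gupta and Nagarajan (2021) show that a restriction to $r$ rounds costs a multiplicative factor of roughly $N^{1/r}$. For MAX with constant success probability and fixed odd $r$, Theorem 4 bounds the loss by a constant factor plus an *additive* $O(N^{2/(r+1)})$.

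The general theory of noisy problems rests on the decision-estimation coefficient (Foster et al., 2021; Foster, Golowich and Han, 2023; Chen et al., 2024). It needs no separation assumption, but for a general finite class its upper and lower bounds differ by an estimation term $\ln N$. For classes with constant separation, we reduce the gap in sample complexity to $O(\Lambda)$. Hanneke and Wang (2025) characterize which noisy classes are learnable, with an exponential gap in rates.

## 3 Functional Bandits (MAB) and Maximizing in Rounds (MAX)

Let $\mathcal F$ be a class of real-valued functions on a set $\mathcal X$. Until Section 11 it is finite, of size $N\ge2$. Each $f\in\mathcal F$ has a nonempty set $X^f$ of maxima. We write $Y_x=\{f(x):f\in\mathcal F\}$, and $f^*$ for the target.

In the MAX problem of *width* $k$, an algorithm submits up to $k$ queries per round and then sees their values under $f^*$. Its cost is the index of the first round that contains a member of $X^{f^*}$. Let $Q_k$ be the optimal worst-case expected cost over randomized algorithms. Thus $Q_1$ is the quantity studied by AKS, and $Q_1\le kQ_k$.

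In the MAB problem, the algorithm plays one action $x_t$ at a time. It receives an independent payoff in $[-1,1]$ from an unknown distribution attached to that action, with mean $f^*(x_t)$. Its regret is
$$R(T)=\max_{f^*\in\mathcal F}E\sum_{t\le T}\big(\max_xf^*(x)-f^*(x_t)\big).$$
For this problem we assume, as AKS do, that distinct elements of each $Y_x$ differ by at least $\epsilon\in(0,2]$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 4 The Weighted Haystack Dimension

A query makes progress on a candidate function by maximizing it or by contradicting it. The haystack dimension looks for a subset of $\mathcal F$ on which progress is slow. We look for a probability distribution instead.

**Definition 1.** For a distribution $\mu$ on $\mathcal F$, let
$$\rho(\mu)=\max_{x\in\mathcal X}\ \min_{y\in Y_x}\ \mu\{f:\ x\in X^f\text{ or }f(x)\ne y\}.$$
The *weighted haystack dimension* is $H=1/\min_\mu\rho(\mu)$.

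Restricting $\mu$ to be uniform on a subset gives HD, so $1\le\mathrm{HD}\le H\le N$.

A *reference* is any function $h$ with $h(x)\in Y_x$ for all $x$. It need not belong to $\mathcal F$. A query $x$ *settles* $f$ against $h$ if $x\in X^f$ or $f(x)\neq h(x)$.

**Lemma 1.** *$H$ is the least number with the following property: for every reference $h$, there is a finitely supported distribution $p_h$ on $\mathcal X$ that settles each $f\in\mathcal F$ against $h$ with probability at least $1/H$.*

*Proof.* Choosing a minimizing $y$ for every $x$ shows that
$$\rho(\mu)=\min_h\max_x\mu\{f:x\text{ settles }f\text{ against }h\}.$$
For fixed $h$, the queries settle only finitely many distinct subsets of $\mathcal F$. Apply the minimax theorem to this finite game, and then minimize over $h$. □

## 5 Examples

The first example shows why weights are needed. Fix an integer $1\le d\le N$ and let $a_i=\min\{1,d/i\}$. The queries are the sets $S\subseteq\{1,\dots,N\}$ with $\sum_{i\in S}a_i\le1$, and $f_i(S)=\mathbf 1[i\in S]$.

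**Example 1.** *This class has $\mathrm{HD}\le4d$ and $H\ge d\ln(N/d)$.*

*Proof.* Take a subclass of size $m$. If $m<2d$, a singleton query maximizes more than a $1/(2d)$ fraction of it. Otherwise, at least half of its members have $a_i\le2d/m$, so one query maximizes $\lfloor m/(2d)\rfloor\ge m/(4d)$ of them.

For the second claim, take $\mu(f_i)$ proportional to $a_i$ and answer every query with $0$. This gives $H\ge\sum_ia_i\ge d\ln(N/d)$. □

By Theorem 2 below, HD therefore underestimates $Q_1$ by a factor $\Omega(\ln N)$ even when $d\approx\sqrt N$.

Our hard instances come from trees. Consider a rooted tree in which each node of depth $i-1$ has $b_i$ children, for $i=1,\dots,D$. The queries are the non-root nodes. Fix $\epsilon\le1/4$. The *tree class* has one function $f_z$ for each leaf $z$:
$$f_z(x)=\begin{cases}1/2&\text{if }x=z,\\-1/2+\epsilon&\text{if $x$ is a proper ancestor of }z,\\-1/2&\text{otherwise.}\end{cases}$$

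**Example 2.** *A tree class has $H\le1+\max_ib_i$.*

*Proof.* Given $h$, call a node *marked* if $h$ differs from $-1/2$ there. Walk down from the root through marked children until reaching a node $v$ that has none. Let $p_h$ be uniform on $v$ and its children, omitting $v$ if it is the root.

If $z$ is outside the subtree of $v$, or if $z=v$, then $v$ settles $f_z$. Otherwise, the child of $v$ leading to $z$ settles it. □

## 6 MAX Upper Bound

We want a reference for which every surprising answer is rare. The obstacle is a query that has two common answers. Such queries cannot keep appearing, because each one creates an additional large group of candidates, disjoint from the others. We can therefore ask all of them at once.

A *labeling* $\sigma$ assigns a value in $Y_x$ to each of finitely many queries $x$. Two labelings *conflict* if they give some query different values. For $G\subseteq\mathcal F$, let $G[\sigma]$ be the set of members of $G$ that agree with $\sigma$.

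**Lemma 2.** *Let $K\ge2$ be an integer. Suppose some labelings are declared heavy, so that*

*(i) every restriction of a heavy labeling is heavy, and*

*(ii) no $K$ heavy labelings conflict pairwise.*

*Then there is a set $S$ of at most $K-2$ queries with the following property. For every labeling $\sigma$ of $S$, there is a reference $h_\sigma$ such that no labeling $\sigma\cup\{(x,y)\}$ with $y\ne h_\sigma(x)$ is heavy.*

*Proof.* We may assume that the empty labeling is heavy, since otherwise none is. Start with $S=\emptyset$ and a list containing only the empty labeling.

Suppose that, for some listed $\tau$ and some query $x$, at least two values $y$ make $\tau\cup\{(x,y)\}$ heavy. Replace $\tau$ by all of these heavy extensions, and add $x$ to $S$. The list grows, and its members still conflict pairwise. By (ii), the process stops after at most $K-2$ steps.

Let $\sigma$ label the final set $S$. If $\sigma$ is not heavy, any reference works, by (i). If $\sigma$ is heavy, then it extends a listed labeling at every step. Indeed, if it extends $\tau$ and $\tau$ is replaced using $x$, then $\tau\cup\{(x,\sigma(x))\}$ is heavy by (i), and so enters the list.

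Two heavy extensions of $\sigma$ at one query would therefore give two heavy extensions of a member of the final list, which is impossible. Let $h_\sigma(x)$ be the value of the heavy extension at $x$ when there is one, and any element of $Y_x$ otherwise. □

The *split-and-sample* algorithm sets $K=\max\{k,\lceil H\rceil\}+1$ and works in stages. Let $G$ be the set of functions consistent with all answers at the start of a stage. Call $\sigma$ heavy if $|G[\sigma]|>|G|/K$. Conflicting labelings select disjoint subsets of $G$, so Lemma 2 applies.

1. *Split.* Query $S$, and let $\sigma$ be the resulting labeling.
2. *Sample.* With $h=h_\sigma$, make independent queries from $p_h$, $k$ per round, until some answer differs from $h$.

**Theorem 1.** *For every finite class and every $k\geq 1$,*
$$Q_k\le2\Big(1+\frac Hk\Big)\Big(1+\frac{\ln N}{\ln(1+\max\{k,H\})}\Big).$$

*Proof.* By Lemma 2, each completed stage divides $|G|$ by at least $K$. Since $f^*\in G$, at most $1+\log_KN$ stages begin.

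The split uses at most $K-2\le\max\{k,H\}$ queries, hence at most $1+H/k$ rounds. Each sampled query settles $f^*$ with probability at least $1/H$, so this happens within $1+H/k$ rounds in expectation. When it does, either a maximum has been queried or the stage ends. □

In particular, $Q_1=O(H\Lambda)$ and $Q_{\lceil H\rceil}=O(\Lambda)$.

## 7 MAX Lower Bounds

We first show that weighting preserves the lower bound of AKS, with a better constant.

**Theorem 2.** *For every finite class, $Q_k\ge H/(2k)$.*

*Proof.* It suffices to treat $k=1$. Choose $\mu$ and $h$ so that every query settles a set of $\mu$-mass at most $1/H$.

Fix the algorithm's random bits, and let $x_1,x_2,\dots$ be its queries when $h$ supplies the answers. If none of $x_1,\dots,x_t$ settles $f$, then on target $f$ the algorithm makes these same queries and misses $X^f$. So for $f^*\sim\mu$, it succeeds within $t$ queries with probability at most $t/H$. Its expected cost is at least
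$$\sum_{t\ge0}(1-t/H)_+\ge H/2.$$
Now average over the random bits. □

If $H\ge N^\gamma$ with $0<\gamma\le1$, Theorems 1 and 2 determine $Q_1$ within a factor $O(1/\gamma)$. Moreover, that many queries can be arranged in $O(1/\gamma)$ expected rounds. The next theorem shows that no better general bound in $H$, $N$ and $k$ exists.

**Theorem 3.** *Consider the tree class of depth $D$ with all branching factors equal to $B\ge6$. It has $H\le B+1$ and $N=B^D$, and*
$$Q_k\ge\max\Big\{1,\ \frac{BD}{12k},\ \frac{\ln(N/2)}{2\ln(k+1)}\Big\}.$$

*Proof.* Draw $z$ uniformly. We may assume the algorithm is deterministic and never repeats a query. Call an answer *positive* if it differs from $-1/2$.

First let $k=1$ and $t=\lfloor BD/6\rfloor\ge D$. The first $t$ answers are determined by the positions of the positive ones, of which there are at most $D$. If $z$ has been queried, these answers identify it. So the algorithm succeeds within $t$ queries on at most $(et/D)^D\le N/2$ targets. Hence $Q_1\ge(t+1)/2\ge BD/12$, and $Q_k\ge Q_1/k$.

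For general $k$, the answers in a round are determined by the deepest positive query, if any. A round therefore has at most $k+1$ outcomes. Over all targets, fewer than $(k+1)^t$ distinct nodes are queried in the first $t$ rounds. Taking $t=\lfloor\log_{k+1}(N/2)\rfloor$ gives $Q_k\ge(t+1)/2$. □

## 8 The Trade-off Between Rounds and Queries

We now fix the number of rounds. With width about $k$, a stage divides the class by $k$ in two rounds. Alternatively, we can sample for all heavy labelings before seeing the split, which divides the class by $k/H$ in one round. These two moves turn out to be optimal, and the better choice changes at $k=H^2$.

For $r\ge1$ and powers of two $2\le a\le k$, define
$$M_r(k,a)=\begin{cases}k^{(r+1)/2}&\text{if }k\le a^2\text{ and $r$ is odd},\\ k^{r/2}\,(k/a)&\text{if }k\le a^2\text{ and $r$ is even},\\ k\,(k/a)^{r-1}&\text{if }k>a^2.\end{cases}$$

**Theorem 4.**

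*(a) If $H\le a$ and $N\le M_r(k,a)$, then some $r$-round algorithm of width $O(k\ln 2r)$ queries a maximum with probability at least $1/2$ on every target.*

*(b) There is a class with $H\le a+1$ and $N=M_r(k,a)$ on which every $r$-round algorithm of width at most $k/(4r)$ succeeds with probability at most $1/4$ on some target.*

*Proof.* (a) Let $m=\lceil a\ln2r\rceil$. A sample of $m$ queries from $p_h$ fails to settle $f^*$ with probability at most $1/(2r)$. Outside that event, each of the following moves either queries a maximum or divides $|G|$ by at least $K$.

- *Two-round move,* with $K=k$. Query $S$. Then make $m$ queries from $p_{h_\sigma}$.
- *One-round move,* with $K=k/a$. Query $S$ together with $m$ samples from $p_{h_\sigma}$ for every heavy labeling $\sigma$ of $S$. There are fewer than $K$ such labelings. If the true labeling is not heavy, then $S$ alone gives the reduction. (If $K=1$, do nothing.)

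If $k\le a^2$, fill the first $r-1$ rounds with two-round moves, adding one one-round move when $r$ is even. If $k>a^2$, use $r-1$ one-round moves. With probability at least $1/2$, either a maximum has been queried or at most $k$ candidates remain. In the last round, query a maximum of each remaining candidate.

(b) We build a tree class with depths $0=\ell_0\le\ell_1\le\dots\le\ell_r=D-1$ such that
$$b_{\ell_{j-1}+1}\cdots b_{\ell_j+1}=k\qquad(j=1,\dots,r).\tag{1}$$

- If $k\le a^2$, use $r+1$ levels with branching factors $k/a,\ a,\ k/a,\ a,\dots$, and let $\ell_j=j$.
- If $k>a^2$, begin with $\log_2(k/a)$ binary levels. Follow them with $r$ levels of branching factor $a$, with $\log_2(k/a^2)$ binary levels between consecutive ones. Let $\ell_j+1$ be the index of the $j$th of these $r$ levels.

In both cases (1) holds, there are $M_r(k,a)$ leaves, and $H\le a+1$ by Example 2.

Draw $z$ uniformly. Consider a modified run in which, during round $j$, queries deeper than $\ell_j$ are answered with $-1/2$ and all others are answered truthfully. The queries of round $j$ then depend on $z$ only through its ancestor at depth $\ell_{j-1}$. By (1), each of them that is deeper than $\ell_j$ lies on the path to $z$ with probability at most $1/k$.

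There are at most $k/4$ queries in total. So with probability at least $3/4$, no such query lies on the path. In that case the true run coincides with the modified run and never queries $z$. □

## 9 Functional MAB Regret Upper Bound

Repeating every query until its answer is reliable would cost a factor $\ln H$ and cancel our saving. We avoid this in two ways. First, the split uses only about $\sqrt H$ queries, so repeating them is affordable. Second, a sampled query is repeated only while it looks surprising, as in sequential testing (Wald, 1947) and noisy search (Feige et al., 1994). The remaining errors are absorbed by multiplicative weights (Littlestone and Warmuth, 1994).

**Theorem 5.** *For every finite class with separation $\epsilon$, there is an algorithm such that, for all $T$,*
$$R(T)=O\Big(\frac H{\epsilon^2}\Big(\Lambda+\ln\Big(1+\frac{\epsilon^2T}H\Big)\Big)\Big).$$

Theorem 2 and the greedy bound of AKS give $H=O(\mathrm{HD}\ln N)$. So the coefficient of $\ln T$ improves on theirs by a factor of order at least $\ln\mathrm{HD}+\ln\ln N$. When $H=O(\mathrm{HD})$, it improves by a further factor $\ln N$.

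The proof has three ingredients. The first turns a reference into a recommendation that can be checked. Let $x_h$ maximize $h$ over the support of $p_h$. Let $q_h$ be the equal mixture of $p_h$ and the point mass at $x_h$.

**Lemma 3.** *If $x_h\notin X^f$, then $q_h\{x:f(x)\ne h(x)\}\ge1/(2H)$.*

*Proof.* This is clear if $f(x_h)\ne h(x_h)$. Otherwise, every $x\in X^f$ in the support of $p_h$ satisfies
$$f(x)>f(x_h)=h(x_h)\ge h(x).$$
So every query in that support that settles $f$ is a disagreement, and Lemma 1 applies. □

The second ingredient is the test. Set $\eta=1/(128H)$ and $J=\lceil\ln(256H)\rceil$. A *block* consists of $\lceil24/\epsilon^2\rceil$ plays of one action.

- To *read* $x$, play $J$ blocks and return the element of $Y_x$ nearest to their average.
- To *probe* $h$, draw $x\sim q_h$ and play it for up to $J$ blocks. After each block, stop *silently* if the running average is at distance less than $\epsilon/2$ from $h(x)$, or if $|Y_x|=1$. If this never happens, raise an *alarm* $(x,y)$, where $y$ is the element of $Y_x\setminus\{h(x)\}$ nearest to the final average.

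An alarm is *false* if $y\ne f^*(x)$. Let $\alpha(h)$ be the probability that a probe of $h$ raises an alarm.

**Lemma 4.** *A read is wrong with probability at most $\eta$, and a probe raises a false alarm with probability at most $\eta$. A probe uses at most $2+J\alpha(h)$ blocks in expectation. If $x_h\notin X^{f^*}$, then $\alpha(h)\ge7/(16H)$.*

*Proof.* Fix $x$. Let $E_j$ be the event that the average of the first $j$ blocks is at distance at least $\epsilon/2$ from $f^*(x)$. Hoeffding's inequality gives $\Pr[E_j]\le2e^{-3j}$. A wrong read or a false alarm implies $E_J$, which has probability at most $\eta$.

If $f^*(x)=h(x)$, continuing past block $j$ implies $E_j$. If $f^*(x)\ne h(x)$, stopping silently at block $j$ implies $E_j$. In either case, silent probes contribute at most $1+\sum_j2je^{-3j}\le2$ blocks to the expectation.

When $f^*(x)\ne h(x)$, an alarm occurs with probability at least $1-\sum_j2e^{-3j}\ge7/8$. The last claim now follows from Lemma 3. □

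The third ingredient, the *search*, is a noisy version of split-and-sample. Let
$$K=\lceil\sqrt H\rceil+3,\qquad L=1+\log_KN=O(\Lambda),\qquad m=\lceil128HL\rceil.$$
Give every function weight $1$. At the start of each stage, call $\sigma$ heavy if $\mathcal F[\sigma]$ carries more than a $1/K$ fraction of the total weight. Then proceed as follows.

1. Read the set $S$ given by Lemma 2, obtaining a labeling $\sigma$.
2. Probe $h_\sigma$ until an alarm $(x,y)$ occurs.
3. Multiply by $K$ the weight of every function in $\mathcal F[\sigma\cup\{(x,y)\}]$.

The search stops after $m$ probes in total. As in an online-to-batch conversion, it returns the reference $\hat h$ used by a uniformly chosen probe.

**Lemma 5.** *The search uses $O(H\Lambda/\epsilon^2)$ plays in expectation, and $E\,\alpha(\hat h)\le1/(16H)$.*

*Proof.* Let $A\le m$ be the number of alarms. Let $Z$ be the number of stages that contain a wrong read or a false alarm.

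By Lemma 2, each update at most doubles the total weight. Each completed stage without an error multiplies the weight of $f^*$ by $K$. Hence $K^{A-Z}\le2^AN$, and since $K\ge4$,
$$A\le2\log_KN+2Z.$$

At most $A+1$ stages begin, so Lemma 4 gives $EZ\le K\eta(EA+1)+m\eta$. Using $K\eta\le1/4$ and rearranging,
$$EA\le4L+4m\eta\le\frac m{16H}.$$
Since $E\,\alpha(\hat h)=EA/m$, the second claim follows.

The expected number of blocks is at most $2m+J\,EA+KJ(EA+1)$. This is $O(HL)$, because $EA=O(L)$ and $KJ=O(H)$. □

The MAB algorithm runs in independent *epochs*. An epoch begins with a search, which returns $\hat h$. It continues with cycles $j=1,2,\dots$. Cycle $j$ consists of $n=\lceil16H\rceil$ probes of $\hat h$, followed by $2^ju$ plays of $x_{\hat h}$, where $u=\lceil H/\epsilon^2\rceil$.

Let $A_i$ count the alarms among the first $i$ probes after the search. The epoch is abandoned, and a new one begins, as soon as $A_i>i/(8H)$.

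*Proof (Theorem 5).* Given $\hat h$, the alarm indicators are i.i.d. with mean $\alpha(\hat h)$, so their averages form a nonnegative reversed martingale. By Doob's maximal inequality and Lemma 5, an epoch is ever abandoned with probability at most $8H\,E\alpha(\hat h)\le1/2$. The expected number of epochs is thus at most $2$. It suffices to bound the expected regret in the first $T$ plays of one epoch, which has three parts.

*The search.* By Lemma 5, this contributes $O(H\Lambda/\epsilon^2)$.

*The later probes.* At most $j^*=1+\log_2(1+T/u)$ cycles begin. They contain at most $nj^*$ probes and, by the abandonment rule, at most $1+nj^*/(8H)$ alarms. By Lemma 4 they use $O(Hj^*)$ blocks in expectation, and so contribute $O(Hj^*/\epsilon^2)$.

*The plays of $x_{\hat h}$.* These cost nothing if $x_{\hat h}$ is a maximum. Otherwise, a binomial count of $jn$ alarm indicators has mean $\nu\ge7jn/(16H)\ge7j$. Reaching the plays of cycle $j$ requires $A_{jn}\le jn/(8H)\le2\nu/7$. By the Chernoff bound, this has probability at most
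$$\exp\big(-(5/7)^2\nu/2\big)\le4^{-j}.$$
So these plays contribute at most $\sum_j2\cdot2^ju\cdot4^{-j}=2u$.

Adding the three parts, and using $\Lambda=\Omega(1)$, proves the theorem. □

The same argument identifies a maximum. Omit the plays of $x_{\hat h}$, and output it once an epoch survives $\lceil\log_4(2/\delta)\rceil$ cycles. The output is a maximum with probability at least $1-\delta$, and the expected number of plays is
$$O\big(H\epsilon^{-2}(\Lambda+\ln(1/\delta))\big).$$
For constant $\epsilon$ and $\delta$, this has the same order as the noise-free bound.

## 10 Functional MAB Regret Lower Bound

Exact answers are one admissible form of payoff. So if every suboptimal action loses at least $\Delta$, the proof of Theorem 2 gives
$$R(T)\ge\Delta\sum_{t=1}^T(1-t/H)_+$$
for every class with such payoffs. We now show that both terms of Theorem 5 are needed, with their full dependence on $\epsilon$.

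**Theorem 6.** *Let $B\ge16$ and $D\ge2$ be integers, let $0<\epsilon\le1/4$, and suppose $B^D\ge\epsilon^{-4}$. There is a class with $N=B^D+1$, $H\le B+2$ and separation $\epsilon$ on which, with payoffs in $\{-1,1\}$, every algorithm satisfies*
$$R(T)=\Omega\Big(\min\Big\{T,\ \frac B{\epsilon^2}\Big(D+\ln\Big(1+\frac{\epsilon^2T}B\Big)\Big)\Big\}\Big)\quad\text{for all }T.$$

The first term is the price of finding a faint needle at each level of a tree. The second is the price of becoming confident that there is no needle.

*Proof.* Take the $B$-ary tree class of depth $D$. Add an action $s$ on which every function is $0$, and a function $f_0$ that equals $-1/2$ on all nodes. Adding $s$ to the support in Example 2 shows that $H\le B+2$.

Put $u=B/\epsilon^2\ge256$. Two $\{-1,1\}$-valued payoffs with means $a,a'\in[-1/2,1/2]$ have Kullback–Leibler divergence at most $\frac43(a-a')^2$. By the chain rule, the divergence between two runs is the expected sum of these one-play divergences.

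*The depth term.* Draw $z$ uniformly, and let $n=\lfloor u/256\rfloor\ge u/512$. Fix $1\le i\le D/2$, and condition on the ancestor $v$ of $z$ at depth $i-1$. Let $U_i$ be the set of proper descendants of $v$. Let $U_i'\subset U_i$ be the subtree rooted at the child of $v$ that leads to $z$.

Stop the run at its $n$th play in $U_i$ or at time $T$, whichever comes first. Let $\mathcal E_i$ be the event that the stopped run plays $z$, or makes more than $n/2$ plays in $U'_i$.

Let $g$ equal $f_z$ outside $U_i$ and $-1/2$ on $U_i$. This function depends only on $v$. Under $g$, the stopped run therefore makes at most $n/B$ plays in $U_i'$ on average over $z$. Hence
$$\Pr_g[\mathcal E_i]\le\frac2B+\frac n{B^{D-i+1}}\le\frac18+\frac1{256}.$$

Let $f'_z$ be $f_z$ with its value at $z$ changed to $-1/2$. Runs under $f_z$ and $f_z'$ can be coupled until $z$ is played, so they give $\mathcal E_i$ the same probability. Also, $f_z'$ differs from $g$ only on $U'_i$, and by at most $\epsilon$. The divergence of the stopped run under $g$ from that under $f_z'$ thus averages at most $\frac43\epsilon^2n/B\le1/192$. By the inequalities of Pinsker and Jensen, again averaging over $z$,
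$$\Pr_{f_z}[\mathcal E_i]\le\frac18+\frac1{256}+\frac1{\sqrt{384}}<\frac15.$$

By Markov's inequality, with probability at least $3/5$, at least half of the $\lfloor D/2\rfloor$ events $\mathcal E_i$ fail. If $z$ is played by time $T$ and $\mathcal E_i$ fails, then at least $n/2$ plays were made in $U_i\setminus U_i'$. These sets are disjoint for different $i$. If $z$ is not played by time $T$, then all $T$ plays are suboptimal. Each suboptimal play loses at least $1/2$, so
$$R(T)=\Omega(\min\{T,uD\}).$$

*The horizon term.* Write $R=R(T)$. Under $f_0$, the expected number of plays of nodes is at most $2R$. At each node $x$, the average of $(f_z(x)-f_0(x))^2$ over $z$ is at most $\max\{\epsilon^2/B,B^{-D}\}=1/u$. So for some $z$, the divergence of the run under $f_0$ from the run under $f_z$ is at most $3R/u$.

Let $\mathcal E$ be the event that nodes are played at least $T/2$ times. The Bretagnolle–Huber inequality states that $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$. It gives
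$$2R\ge\frac T4\Big(\Pr_{f_0}[\mathcal E]+\Pr_{f_z}[\mathcal E^c]\Big)\ge\frac T8e^{-3R/u}.$$
With $\theta=R/u$, we obtain $T/u\le16\theta e^{3\theta}\le e^{19\theta}-1$. Thus $R\ge\frac u{19}\ln(1+T/u)$. Averaging the two lower bounds completes the proof. □

## 11 Infinite Function Classes

We return to MAX and allow $\mathcal F$ to be infinite, taking $\mathcal X$ countable to avoid questions of measurability. The set $X^f$ may now be any nonempty set of acceptable queries, such as the approximate maxima of $f$.

Following Lemma 1, define $H$ as the infimum of the numbers $a$ such that, for every reference, some distribution on $\mathcal X$ settles each $f$ with probability at least $1/a$.

Lemma 2 makes no use of cardinality, so we can measure progress by a rank. The following is a multi-valued form of the local rank of Shelah (1990). Its binary case with $K=2$ is the Littlestone dimension, whose role in query learning is studied by Chase and Freitag (2020).

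**Definition 2.** Say that $\mathrm{rk}_K(G)\ge0$ if $G$ is nonempty. Say that $\mathrm{rk}_K(G)\ge d+1$ if there are $K$ pairwise conflicting labelings $\sigma$, each with $\mathrm{rk}_K(G[\sigma])\ge d$. The empty class has rank $-1$.

Three properties follow by induction.

- The rank is monotone under inclusion.
- For finite nonempty $G$, $\mathrm{rk}_K(G)\le\log_K|G|$, because conflicting labelings select disjoint subclasses.
- The rank is at most the multiclass Littlestone dimension. Indeed, a class of rank at least $d+1$ has a query with two answers that each leave rank at least $d$.

In particular, any subset of an $n$-dimensional linear space of functions has rank at most $n$, since each such answer lowers the affine dimension.

**Theorem 7.** *For any class with $H<\infty$, let $K=\max\{k,\lceil H\rceil\}+1$. Then*
$$\frac H{2k}\le Q_k\le2\Big(1+\frac Hk\Big)\big(1+\mathrm{rk}_K(\mathcal F)\big).$$

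*Proof.* For the upper bound we may assume the rank is finite. Run split-and-sample, calling $\sigma$ heavy when $\mathrm{rk}_K(G[\sigma])=\mathrm{rk}_K(G)$. Condition (i) of Lemma 2 holds by monotonicity, and (ii) holds by Definition 2. Each completed stage lowers the rank, so at most $1+\mathrm{rk}_K(\mathcal F)$ stages begin. For any $a>H$, the proof of Theorem 1 bounds the expected cost of a stage by $2+(H+a)/k$. Let $a$ decrease to $H$.

For the lower bound, take an algorithm of width $1$ with worst-case expected cost $q<\infty$. Let $x_1,x_2,\dots$ be its queries against a reference $h$. Let $\tau_f$ be the first time one of them settles $f$. Up to that time, the queries coincide with those made on target $f$, so $E\tau_f\le q$.

Independently choose $t\ge1$ with probability proportional to $(2q-t)_+$. The normalizing constant is at most $2q^2$. Then $x_t$ settles $f$ with probability at least
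$$\frac{E(2q-\tau_f)_+}{2q^2}\ge\frac1{2q}.$$
Hence $H\le2q$, and the bound for general $k$ follows from $Q_1\le kQ_k$. □

The covering bounds of AKS involve two different dimensions, whose ratio can be as large as the size of the cover. Theorem 7 has the same dimension on both sides and needs no cover. Its upper bound is informative whenever the rank is finite.

## References

K. Amin, M. Kearns and U. Syed. Bandits, query learning, and the haystack dimension. *COLT*, 2011.

S. Arunachalam, S. Chakraborty, T. Lee, M. Paraashar and R. de Wolf. Two new results about quantum exact learning. *Quantum*, 5, 2021.

S. Arunachalam, A. S. Gilani and N. S. Mande. Optimal quantum-classical separations for exact learning. arXiv:2609.38073, 2026.

H. Chase and J. Freitag. Bounds in query learning. *COLT*, 2020.

F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin and Y. Xu. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. *NeurIPS*, 2024.

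U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5), 1994.

D. J. Foster, N. Golowich and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.

D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

R. Ghuge, A. Gupta and V. Nagarajan. The power of adaptivity for stochastic submodular cover. *ICML*, 2021.

S. Hanneke and K. Wang. A complete characterization of learnability for stochastic noisy bandits. *ALT*, 2025.

T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2), 1994.

M. Moshkov. On conditional tests. *Doklady Akademii Nauk SSSR*, 265, 1982.

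S. Shelah. *Classification Theory and the Number of Non-Isomorphic Models*, second edition. North-Holland, 1990.

A. Wald. *Sequential Analysis*. Wiley, 1947.
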